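# Mean-based Best Arm Identification under a Pooled Contamination Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies fixed-confidence best arm identification in sub-Gaussian bandits when the only guarantee is that, at every time, at most a fraction $\varepsilon$ of all observed rewards has been contaminated. The adversary may concentrate this budget on any arm. The order of the gap needed for identification does not depend on the number of arms. The sample complexity, however, is exponential in a quantity $\Lambda$, which for small gaps $\Delta_i$ is approximately $\varepsilon\sum_i\sqrt{8\log(1/\Delta_i)}/\Delta_i$. Two algorithms and matching lower bounds determine the leading constant in the exponent, provided that the gaps are well above the contamination bias. As the error probability $\delta$ vanishes, the optimal coefficient of $\log(1/\delta)$ grows as $\exp(\Lambda)$. At a small fixed $\delta$, the best growth attainable without knowing the gaps is $\exp(e\Lambda)$. Not knowing the gaps therefore raises the sample complexity to the power $e$.

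## 1 Introduction

**Overview.** Mukherjee, Tajer, Chen and Das [1] study how to identify the arm with the largest mean when each reward is replaced with probability $\varepsilon$. Their algorithms use trimmed means, and their sample complexity bounds are polynomial. In their second key assumption, $\varepsilon$ is also described as a bound, valid at each time, on the fraction of contaminated samples. What happens if this running bound is all that the learner knows?

Such a guarantee is natural. An audit of a rating platform may certify that at most one percent of the feedback is fraudulent, without saying which items are targeted. Independent coin flips spread contamination evenly over the arms, whereas a running bound lets an arm with a share $1/K$ of the pulls be contaminated at rate $K\varepsilon$. The learner can respond by giving one arm a large share of the entire history, but doing so enlarges the budget available against the next arm. We determine the cost of this compounding. The contributions are as follows.

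- We prove a lower bound in which total variation distance and logarithmic time take the usual roles of Kullback–Leibler divergence and sample counts. It forces about $\exp(\Lambda)$ pulls even if no reward is actually contaminated. For fixed gaps, this is exponential in $K$.
- We give an algorithm that needs no knowledge of the gaps and has exponent arbitrarily close to $e\Lambda$. When $\Lambda=O(1)$, it attains the classical uncontaminated rate.
- We prove that the factor $e$ cannot be improved. This holds already on instances with a single gap value, where knowing that value reduces the exponent to $\Lambda$.
- We give a second algorithm that approaches exponent $\Lambda$ as $\delta\to0$. The asymptotic criterion used in [1] therefore does not detect the factor $e$.

**Related Literature.** Two lines of work are relevant: contaminated bandits, and searching with lies. Altschuler, Brunel and Malek [2] introduced contaminated best arm identification, with arms ranked by their medians. All three of their adversaries contaminate each arm at rate $\varepsilon$, as does the adversary analyzed in [1]. Our lower bounds concern a different model and do not contradict these papers. For regret minimization, Niss and Tewari [3] impose a running bound separately on each arm, Kapoor, Patel and Kar [4] tolerate a constant fraction of corrupted pulls, and [5, 6] consider a total corruption budget. Zhong, Cheung and Tan [7] study fixed-budget identification against an adversary who does not see the current arm. They show that predictable schedules can lose a factor $K$ in the corruption they tolerate.

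Bounds on the fraction of lies in every prefix are classical in combinatorial search [8]. The closest precedents for this paper are by Borgstrom and Kosaraju [9] and Aigner [10], who show that finding a maximum by comparisons takes exponentially many queries under such a bound. The exponential compounding mechanism is theirs. Their model has no sampling noise and no gaps, so neither a gap-dependent exponent nor a cost of adapting to it arises there.

The constant $e$ is the optimal randomized competitive ratio for online bidding. Randomly shifted geometric strategies go back to [11], and Chrobak, Kenyon, Noga and Young [12] proved their optimality for bidding. We show that contaminated identification contains this problem on a logarithmic time scale. We also use the Kearns–Saul inequality [13, 14], resilience [15], an inflated confidence index in the spirit of [16], and the standard change of measure [17].

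## 2 Best arm identification under pooled contamination

**Setting.** There are $K\ge2$ arms. Arm $i$ has law $P_i$ and mean $\mu_i$. After rescaling by the known parameter $\sigma$, each law is 1-sub-Gaussian: $\mathbb E e^{z(X-\mu_i)}\le e^{z^2/2}$ for all $z$. At time $t$ the learner selects $A_t$, and a fresh reward $X_t\sim P_{A_t}$ is drawn. The adversary sees $A_t$, $X_t$ and the entire past, and reports $R_t$ to the learner. We write $N_i(t)$ for the number of pulls of arm $i$ up to time $t$. The parameter $\varepsilon\in(0,1/4)$ is known.

**Definition 2.1 (Pooled adversary).** An adversary is admissible if
$$\#\{s\le t: R_s\ne X_s\}\le\varepsilon t\qquad\text{for every }t\ge1.\tag{1}$$

A procedure stops at a time $\tau\ge1$, possibly infinite, and recommends an arm $\hat a$. Let $\mu^\star=\max_i\mu_i$.

**Definition 2.2 ($\delta$-PAC).** A procedure is $\delta$-PAC if $\mathbb P(\tau<\infty,\ \mu_{\hat a}<\mu^\star)\le\delta$ for every instance and every admissible adversary.

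**Uncertainty.** For $\theta\in(0,1)$, define
$$v(\theta)=\frac{1-2\theta}{2\log((1-\theta)/\theta)},\qquad U(\theta)=\frac{\theta}{\sqrt{v(\theta)}},$$
with $v(1/2)=1/4$. The Kearns–Saul inequality [13; 14, Theorem 4] states that $B\sim\mathrm{Bern}(\theta)$ satisfies $\mathbb Ee^{z(B-\theta)}\le e^{v(\theta)z^2/2}$ for all $z$. The constant $v(\theta)$ is the smallest possible.

The function $U$ is an increasing bijection from $(0,1)$ to $(0,\infty)$, and $U(\theta)\sim\theta\sqrt{2\log(1/\theta)}$ as $\theta\to0$. Appendix B verifies that
$$c\min\{U(\theta),1\}\le U(c\theta)\le\sqrt c\,U(\theta)\qquad(0<c\le1).\tag{2}$$

For a suboptimal arm, let $\Delta_i=\mu^\star-\mu_i$ and define $\theta_i$ by $2U(\theta_i)=\Delta_i$. Informally, $\theta_i$ is the fraction of an arm's rewards that must be replaced to conceal a shift of $\Delta_i$ in its mean. Let $\Delta_{\min}$ and $\theta_{\min}$ be the minima over the suboptimal arms.

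**Key assumptions.** The algorithms have a parameter $\gamma\in(0,1/20]$. Their sample complexity bounds use the following assumptions, while their correctness uses neither.

- (i) The best arm $a^\star$ is unique.
- (ii) The ratio $\kappa=\varepsilon/\theta_{\min}$ satisfies $\kappa\le(\gamma/200)^2$.

For small $\varepsilon$, assumption (ii) asks that $\Delta_{\min}$ exceed a constant multiple of $\varepsilon\sqrt{\log(1/\varepsilon)}$. This is the order of separation assumed in [1], and it does not involve $K$.

## 3 Algorithms

Both algorithms run the same block procedure and differ only in its initialization.

**Estimator.** For a sample with empirical quantile function $R(\cdot)$, define the asymmetrically trimmed mean
$$M(\alpha,\beta)=\frac1{1-\alpha-\beta}\int_\alpha^{1-\beta}R(y)\,dy .$$

**Block procedure.** The input is a starting level $w_{i,0}\in(0,1-\gamma]$ for each arm. Arm $i$ is sampled in blocks of consecutive pulls, numbered $k=0,1,\dots$, and block $k$ has level $w=w_{i,k}=e^{-k}w_{i,0}$. If $t$ pulls have been made in total before the block, its length is
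$$n=\max\Big\{m,\Big\lceil\frac{xt}{1-x}\Big\rceil\Big\},\tag{3}$$
where
$$x=\frac{\varepsilon}{(1-\gamma)w},\qquad m=\Big\lceil\frac{4L_k}{\gamma^4}\max\{1,U(w)^{-2}\}\Big\rceil,\qquad L_k=\log\frac{8K(k+1)^2}{\delta}.$$
If a block with $x>1/2$ is requested, the procedure gives up and we set $\tau=\infty$. Since $n\ge x(t+n)$, the contaminated fraction of a block is at most $\varepsilon/x=(1-\gamma)w$.

Using only the latest block of arm $i$, set
$$u_i=M((1-\gamma)w,\gamma w)+(1+\gamma)U(w),\qquad l_i=-\infty.$$
If $w\le1/4$, improve these bounds to
$$u_i\leftarrow\min\{u_i,\ M(w,w)+3U(w)\},\qquad l_i\leftarrow M(w,w)-3U(w).$$
The index of the arm is $I_i=u_i+\gamma U(w)$. Before its first block, $u_i=I_i=\infty$ and $l_i=-\infty$.

*Arm selection rule.* Run the next block of an arm with the largest index.

*Stopping rule.* After each block, stop and recommend $j$ if $l_j>\max_{i\ne j}u_i$.

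**Algorithm 1 (Random levels).**

1. Draw independent $\xi_1,\dots,\xi_K$ uniformly from $[0,1)$.
2. Run the block procedure with $w_{i,0}=(1-\gamma)e^{-\xi_i}$.

**Algorithm 2 (Pilot-based levels).**

1. Let $n_1=\lceil2^{-K}\log(1/\delta)\rceil$. For $i=1,\dots,K$ in turn, pull arm $i$ exactly $2^{i-1}n_1$ times and compute $\hat\mu_i=M(2\varepsilon,2\varepsilon)$.
2. Let $\hat\Delta_i=\max_j\hat\mu_j-\hat\mu_i$. Set $w_{i,0}=(1-4\gamma)U^{-1}(\hat\Delta_i/2)$ if $\hat\Delta_i>0$, and $w_{i,0}=1-\gamma$ otherwise.
3. Run the block procedure, counting the pilot pulls in $t$.

## 4 Performance guarantees

Two quantities describe the complexity of an instance:
$$H=\sum_{i\ne a^\star}\max\{1,\Delta_i^{-2}\},\qquad \Lambda=\sum_{i\ne a^\star}\frac{\varepsilon}{\theta_i}.$$
Assumption (ii) makes each term of $\Lambda$ small, but the sum can be arbitrarily large. Throughout, $C_\gamma$ denotes a constant depending only on $\gamma$. We begin with the lower bound.

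**Theorem 4.1 (Lower bound).** *Consider an instance with a unique best arm. For each $i\ne a^\star$, let $Q_i$ be a 1-sub-Gaussian law with mean above $\mu^\star$, and let $d_i\ge\mathrm{TV}(P_i,Q_i)$. Put*
$$\lambda=\sum_{i\ne a^\star}\frac\varepsilon{d_i},\qquad D=\max_{i\ne a^\star}\frac{\varepsilon\,\mathrm{KL}(P_i\|Q_i)}{d_i}.$$
*Run any $\delta$-PAC procedure on this instance with no contamination. For $T\in[1,\infty]$, let $p=\mathbb P(\tau<\infty,\ \tau\le T,\ \hat a=a^\star)$. Then*
$$\mathbb E\log(\tau\wedge T)\ge(p-\delta)\lambda-1,\tag{4}$$
*and, if $D<\infty$,*
$$\mathbb E[\tau\wedge T]\ge\Big\lfloor\frac{\log(1/\delta)}D\Big\rfloor\Big(\exp\Big\{\Big(p-\frac{\log2}{\log(1/\delta)}\Big)\lambda-1\Big\}-1\Big).\tag{5}$$

*Proof.* See Appendix A.

Finite $T$ gives lower bounds on deadlines met with high probability, and $T=\infty$ gives bounds in expectation.

**Corollary 4.1.** *For every mean vector with a unique maximum and every $\eta\in(0,1)$, there is an instance with these means to which Theorem 4.1 applies with $\lambda\ge(1-\eta)\Lambda$ and $D\le C\varepsilon$. Here $C$ depends only on $\eta$ and the largest gap. On this instance, $\delta$-PAC procedures satisfy*
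$$\mathbb E\tau\ge e^{(1-2\delta)(1-\eta)\Lambda-1},\qquad \liminf_{\delta\to0}\frac{\mathbb E\tau}{\log(1/\delta)}\ge\frac{e^{(1-\eta)\Lambda-1}-1}{C\varepsilon}.$$

*Proof.* See Appendix A.

The upper bounds rest on one-sided guarantees for the trimmed mean.

**Lemma 4.1 (Estimator concentration).** *Let $X_1,\dots,X_n$ be i.i.d. and 1-sub-Gaussian with mean $\mu$. Fix $w\in(0,1)$ and $L>0$, and put $s=\frac2{1-w}\sqrt{L/n}$. With probability at least $1-2e^{-L}$, the following holds for every $q$, every sample obtained by replacing at most $qn$ points, and all $\alpha,\beta\ge0$ with $\alpha+\beta=w$:*
$$M(\alpha,\beta)\ge\mu-U(w)-s\ \text{ if }q\le\alpha,\qquad M(\alpha,\beta)\le\mu+U(w)+s\ \text{ if }q\le\beta.$$

*Proof.* See Appendix B.

**Theorem 4.2 ($\delta$-PAC).** *For any initialization, instance and admissible adversary, there is an event $\mathcal E$ of probability at least $1-\delta$ on which $l_i\le\mu_i\le u_i$ for all arms at all times. In particular, both algorithms are $\delta$-PAC.*

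*Proof.* See Appendix C.

**Theorem 4.3 (Sample complexity with unknown gaps).** *Under assumptions (i) and (ii), and against any admissible adversary, Algorithm 1 returns $a^\star$ on $\mathcal E$, with*
$$\tau\le C_\gamma\,H\,e^{64\Lambda}\log\frac{K\log(eH)}\delta.\tag{6}$$
*Moreover,*
$$\mathbb E[\tau\mathbf 1_{\mathcal E}]\le C_\gamma\big(H\exp(e\Lambda)\big)^{1+12\gamma}\log\frac K\delta.\tag{7}$$

*Proof.* See Appendix D.

For bounded $\Lambda$, (6) is the classical rate. In particular, it has no counterpart of the term $K\varepsilon^{-2}\log(1/\delta)$ in [1]. For large $\Lambda$, the exponent in (7) exceeds the lower bound by a factor of about $e$. The next theorem removes this factor in two situations.

**Theorem 4.4 (Sample complexity with tuned levels).** *Under assumptions (i) and (ii), consider the event that the procedure returns $a^\star$ and*
$$\tau\le C_\gamma\big(H\exp(\Lambda)\big)^{1+12\gamma}\log\frac K\delta.\tag{8}$$

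*(a) For Algorithm 2 on a fixed instance, its probability tends to one as $\delta\to0$, uniformly over admissible adversaries.*

*(b) If all suboptimal arms have the same known gap, the block procedure with $w_{i,0}=(1-3\gamma)\theta_{\min}$ for all $i$ gives this event probability at least $1-\delta$, for every $\delta$.*

*Proof.* See Appendix D.

When $\delta$ is fixed and the gap is unknown, the factor $e$ is unavoidable.

**Theorem 4.5 (Price of unknown gaps).** *For every $\rho\in(0,e)$ there is $\delta_0>0$ with the following property. For every $\kappa_0\in(0,1)$ and every sufficiently small $\varepsilon$, there are 1-sub-Gaussian laws $P,Q_1,\dots,Q_J$ such that both statements below hold for all sufficiently large $K$.*

*(a) The instance $\nu_{j,r}$, in which arm $j$ has law $Q_r$ and all other arms have law $P$, has unique best arm $j$ and satisfies $\kappa\le\kappa_0$.*

*(b) For every procedure, there are an instance $\nu_{j,r}$ and an admissible adversary for which*
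$$\mathbb P\big(\tau\le\exp(\rho\,\Lambda(\nu_{j,r})),\ \hat a=j\big)<1-\delta_0 .$$

*Proof.* See Appendix E.

To compare the bounds, take $\kappa_0=(\gamma/200)^2$, fix $\delta<\delta_0$, and let $K\to\infty$. These instances have $H=\Theta(K)$ and $\Lambda=\Theta(K)$, so the polynomial factors do not affect the exponent. By (7) and Markov's inequality, Algorithm 1 succeeds within $\exp((1+13\gamma)e\Lambda)$ pulls with probability at least $1-\delta-o(1)$. No procedure does so on all these instances within $\exp(\rho\Lambda)$ pulls. A learner who is told the size of the gap, but not the location of the best arm, needs only $\exp((1+13\gamma)\Lambda)$. Both $\gamma$ and $e-\rho$ can be arbitrarily small.

## 5 Numerical illustration

This section evaluates the lower bound on an example; it involves no simulation. Take unit-variance Gaussian arms with a common gap $\Delta$, and let $Q_i$ be unit-variance Gaussian with mean decreasing to $\mu^\star$. Two such laws with means $\Delta$ apart are within total variation $\Delta/\sqrt{2\pi}$. In the limit, Theorem 4.1 applies with $\lambda=\sqrt{2\pi}\,\varepsilon(K-1)/\Delta$, and (5) gives
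$$\liminf_{\delta\to0}\frac{\mathbb E\tau}{\log(1/\delta)}\ge\frac{2(K-1)}{\Delta^2}\cdot\frac{e^{\lambda-1}-1}{\lambda}.$$
The exponential factor thus multiplies the usual complexity.

For $K=1001$, $\Delta=1/2$ and $\varepsilon=\delta=0.01$, the usual benchmark $2(K-1)\Delta^{-2}\log(1/\delta)$ is about $3.7\times10^4$. In contrast, (4) and Jensen's inequality give $\mathbb E\tau\ge e^{48}>10^{20}$.

This example does not meet the conservative constant in assumption (ii), but its best arm is still identifiable. In round $r=1,2,\dots$, pull each arm in turn $r(t+1)$ times, where $t$ is the current time. Such a block has contaminated fraction at most $\alpha=\varepsilon(1+1/r)$. By Lemma 4.1 with $L=\log(4Kr^2/\delta)$, the intervals $M(\alpha,\alpha)\pm(U(2\alpha)+s)$ are all valid with probability at least $1-\delta$. Their lengths tend to $2U(2\varepsilon)<0.12$, so they eventually separate the best arm from the others.

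## 6 Conclusions

A running bound on the overall contaminated fraction permits identification at the same order of separation as independent contamination, but at exponential cost. The exponent is $\Lambda$ when $\delta\to0$ is taken first. It is $e\Lambda$ when the number of arms grows first and the gaps are unknown.

The results have three limitations. The upper bounds hold on events of high probability and do not bound the unconditional expectation of $\tau$. Optimality refers to the hardest sub-Gaussian laws with the given means, so particular laws may be easier. Finally, the constants in the exponent are sharp as $\kappa\to0$, and their values near the limit of identifiability remain open.

## A Proofs of Theorem 4.1 and Corollary 4.1

**Theorem 4.1.** Fix an integer $t_0\ge0$ and an arm $i\ne a^\star$. In the uncontaminated run, whenever $A_t=i$ and $t>t_0$, draw the reward $R_t\sim P_i$ together with an auxiliary variable $X'_t\sim Q_i$ from a maximal coupling. Put $c_t=\mathbf 1\{X_t'\ne R_t\}$ at these times and $c_t=0$ otherwise.

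Let $F_i$ be the event that $\sum_{s\le t}c_s>\varepsilon t$ for some finite $t\le\tau\wedge T$. On $F_i$ we have $\sum_{s\le\tau\wedge T}c_s/s>\varepsilon$. The event $\{t\le\tau,A_t=i\}$ is determined before $c_t$ is drawn, so
$$\varepsilon\,\mathbb P(F_i)\le d_i\,\mathbb E\sum_{t_0<t\le\tau\wedge T}\frac{\mathbf 1\{A_t=i\}}t .$$
Let $G_i=\{\tau<\infty,\tau\le T,\hat a=a^\star\}\setminus F_i$. Then $\mathbb P(F_i)\ge p-\mathbb P(G_i)$, and summing over the arms gives
$$\mathbb E\sum_{t_0<t\le\tau\wedge T}\frac1t\ \ge\ \sum_{i\ne a^\star}\frac\varepsilon{d_i}\big(p-\mathbb P(G_i)\big).\tag{9}$$

Let $\widetilde{\mathbb P}_i$ be the law of the same process, except that rewards from arm $i$ at times $t\le t_0$ have law $Q_i$. Consider the instance in which $P_i$ is replaced by $Q_i$, and the following adversary. After time $t_0$, on seeing a clean reward $X'_t$ of arm $i$, it draws $R_t$ from the coupling and reports it. It stops interfering permanently at the first time that this would violate (1).

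This adversary is admissible, and its run agrees with the process under $\widetilde{\mathbb P}_i$ until it stops interfering. Since $a^\star$ is a wrong answer on the modified instance, $\widetilde{\mathbb P}_i(G_i)\le\delta$.

If $t_0=0$, then $\widetilde{\mathbb P}_i=\mathbb P$, and the left side of (9) is at most $1+\mathbb E\log(\tau\wedge T)$. This proves (4).

For (5), take $t_0=\lfloor\log(1/\delta)/D\rfloor$, which we may assume positive. The chain rule and data processing give
$$\mathbb P(G_i)\log(1/\delta)-\log2\le\mathrm{KL}(\mathbb P\|\widetilde{\mathbb P}_i)=\mathrm{KL}(P_i\|Q_i)\,\mathbb EN_i(t_0\wedge\tau).$$
The right side of (9) is therefore at least
$$p\lambda-\frac{\lambda\log2+Dt_0}{\log(1/\delta)}\ge\Big(p-\frac{\log2}{\log(1/\delta)}\Big)\lambda-1.$$
The left side is at most $\log(1+\mathbb E[\tau\wedge T]/t_0)$ by Jensen's inequality. Rearranging proves (5). ∎

**Corollary 4.1.** Let the best arm be deterministic. For $i\ne a^\star$, define $d_i$ and $h$ by
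$$2U(d_i)=(1-\eta)^{-1/2}\Delta_i,\qquad 2hd_i=(1-\eta)^{-1/4}\Delta_i.$$
By (2), $d_i\le\theta_i/(1-\eta)$. Also $h^2v(d_i)=\sqrt{1-\eta}$.

Let $B\sim\mathrm{Bern}(d_i)$, and let $S$ be an independent sign with $\mathbb P(S=-1)=\omega$. Take $P_i$ and $Q_i$ to be the laws of
$$\mu_i+hd_i-hB\qquad\text{and}\qquad\mu_i+hd_i+hSB,$$
respectively. The Kearns–Saul inequality shows that $P_i$ is 1-sub-Gaussian. Write $hSB=hS(B-d_i)+hd_iS$ and condition on $S$. This shows that $Q_i$ has variance proxy at most
$$\sqrt{1-\eta}+(1-\eta)^{-1/2}\Delta_i^2\,v(\omega).$$
Its mean is $\mu_i+(1-\omega)(1-\eta)^{-1/4}\Delta_i$. For small $\omega>0$, depending only on $\eta$ and the largest gap, $Q_i$ is therefore 1-sub-Gaussian with mean above $\mu^\star$.

Finally, $\mathrm{TV}(P_i,Q_i)\le d_i$ and $\mathrm{KL}(P_i\|Q_i)=d_i\log(1/\omega)$. Hence $\lambda\ge(1-\eta)\Lambda$ and $D=\varepsilon\log(1/\omega)$. The displayed bounds follow from (4), Jensen's inequality and (5) with $T=\infty$, because $\mathbb E\tau<\infty$ implies $p\ge1-\delta$. ∎

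## B Proof of Lemma 4.1

**Properties of $U$.** With $z=(1-\theta)/\theta$, we have $U(\theta)^2/\theta=2\log z/(z-1)$. This decreases in $z$ and hence increases in $\theta$, which gives monotonicity of $U$ and the upper bound in (2).

With $y=1-2\theta$, we have $v(\theta)=y/(4\operatorname{artanh}y)$, so $U(\theta)/\theta$ decreases on $(0,1/2]$. This gives the lower bound in (2) for $\theta\le1/2$. For larger $\theta$, use $U(c\theta)\ge U(c/2)\ge cU(1/2)=c$.

**Population tail mean.** Write $X=F^{-1}(V)$ with $V$ uniform. By Jensen's inequality, $\mathbb E[X\mid\mathbf 1\{V\le w\}]$ is 1-sub-Gaussian. It takes two values at some distance $h$, and the optimality of $v(w)$ implies $h^2v(w)\le1$. With $c=F^{-1}(w)$, it follows that
$$c+\frac{\mathbb E(X-c)_+}{1-w}=\mathbb E[X\mid V>w]=\mu+wh\le\mu+U(w).$$

**Clean sample.** The function $f(y)=(y-c)_+$ is 1-Lipschitz. For an independent copy $X'$ of $X$,
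$$\mathbb Ee^{z(f(X)-\mathbb Ef(X))}\le\mathbb E\cosh\big(z(f(X)-f(X'))\big)\le\mathbb E\cosh(z(X-X'))\le e^{z^2}.$$
By Chernoff's bound, $\frac1n\sum_jf(X_j)\le\mathbb Ef(X)+2\sqrt{L/n}$ with probability at least $1-e^{-L}$. Denote the trimmed means of the clean sample by $M_X$. On this event,
$$M_X(w,0)\le c+\frac1{(1-w)n}\sum_jf(X_j)\le\mu+U(w)+s.$$
Applying the same argument to $-X$ gives $M_X(0,w)\ge\mu-U(w)-s$ with probability at least $1-e^{-L}$.

**Contaminated sample.** The two empirical distribution functions differ by at most $q$. If $q\le\alpha$, the quantile functions satisfy $R(y)\ge X(y-\alpha)$, so $M(\alpha,\beta)\ge M_X(0,w)$. If $q\le\beta$, they satisfy $R(y)\le X(y+\beta)$, so $M(\alpha,\beta)\le M_X(w,0)$. ∎

## C Proof of Theorem 4.2

Given the history before a block, its arm, level and length are fixed, and its clean rewards are i.i.d. Apply Lemma 4.1 with $L=L_k$ and total trimming $w$. If $w\le1/4$, apply it also with total trimming $2w$. Let $\mathcal E$ be the event that all these applications succeed. Then
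$$\mathbb P(\mathcal E^c)\le K\sum_{k\ge0}4e^{-L_k}=\frac{\pi^2}{12}\delta<\delta .$$

In each application the retained fraction is at least $\gamma$, so the choice of $m$ ensures $s\le\gamma U(w)$. For $w\le1/4$, (2) gives $U(2w)\le2U(w)$. The contaminated fraction $q$ of the block is at most $(1-\gamma)w$. Thus, on $\mathcal E$, every block of arm $i$ yields $l_i\le\mu_i\le u_i$, so any recommendation is correct. For later use, the same applications give
$$u_i\le\mu_i+2(1+\gamma)U(w)\quad\text{if }q\le\gamma w,\tag{10}$$
$$u_i-l_i\le6U(w)\quad\text{if }w\le1/4.\tag{11}$$
∎

## D Proofs of Theorems 4.3 and 4.4

Put $\ell=\log(K/\delta)$, $\ell'=\log(K\log(eH)/\delta)$ and $b=(1+\gamma)/(1-\gamma)$. For the best arm, set $\theta_{a^\star}=\theta_{\min}$ and $\Delta_{a^\star}=\Delta_{\min}$. For $i\ne a^\star$, let $k_i$ be the least $k\ge0$ with $w_{i,k}\le(1-3\gamma)\theta_i$, and define
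$$Z_i=\sum_{k=0}^{k_i}\frac\varepsilon{(1-\gamma)w_{i,k}},\qquad Z=\sum_{i\ne a^\star}Z_i.$$
These quantities depend only on the instance and the starting levels.

**Lemma D.1.** *Assume (i) and (ii). Suppose that the block procedure starts after at most $2\ell$ pulls, with $w_{i,0}>\theta_i/36$ for all $i$. On $\mathcal E$, it stops, satisfies (6), and satisfies*
$$\tau\le C_\gamma\,\ell\,(He^Z)^b.\tag{12}$$

*Proof.* We work on $\mathcal E$.

*Step 1: levels of suboptimal arms.* We always have $I_{a^\star}>\mu^\star$, so an arm with $I_i\le\mu^\star$ is never selected again. After a block of arm $i\ne a^\star$ with $w\le\theta_i/13$, (11) and (2) give
$$I_i\le\mu_i+7U(w)\le\mu_i+\frac7{\sqrt{13}}U(\theta_i)<\mu^\star.$$
Since $13e<36$, every level requested for this arm exceeds $\theta_i/36$. Its blocks therefore have $x\le38\varepsilon/\theta_i\le38\kappa\le\gamma$.

*Step 2: levels of the best arm.* Suppose that $a^\star$ is selected when its latest block had level $w\le(\gamma/7)^2\theta_{\min}/36$. Every other arm $i$ then has a finite index, and hence a latest level $w_i>\theta_{\min}/36$. By (2), $7U(w)<\gamma U(w_i)$. Together with (11), this gives
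$$u_i\le I_{a^\star}-\gamma U(w_i)\le l_{a^\star}+7U(w)-\gamma U(w_i)<l_{a^\star},$$
so the procedure would already have stopped. Every level requested for $a^\star$ thus exceeds $\gamma^2\theta_{\min}/4800$. By assumption (ii), its blocks have $x\le0.13$.

It follows that the procedure never gives up, and that it stops after finitely many blocks.

*Step 3: compounding.* By (3), a block advances time from $t$ to at most $m+t/(1-x)$. Hence
$$\tau\le\Big(2\ell+\sum_{\rm blocks}m\Big)\prod_{\rm blocks}(1-x)^{-1}.$$
Let $h_i=\max\{1,\Delta_i^{-2}\}$. By (2), $U(\theta)\le\sqrt{2\theta}$ for $\theta\le1/2$, so $1/\theta_i\le8h_i$. Steps 1 and 2 show that arm $i$ has at most $C_\gamma\log(eh_i)$ blocks, each with $L_k\le C_\gamma\ell'$. By (2), $U(w)^{-2}$ grows by a factor of at least $e$ from one block of an arm to the next, and its last value is at most $C_\gamma h_i$. Therefore $\sum m\le C_\gamma H\ell'$.

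The values of $x$ for the best arm form a geometric sequence with sum at most $0.21$, so they contribute a factor of at most $2$ to the product. For the other arms, $-\log(1-x)\le(1+\gamma)x$. Writing $\Sigma$ for the sum of $x$ over all blocks of suboptimal arms, we obtain
$$\tau\le C_\gamma H\ell'e^{(1+\gamma)\Sigma}.\tag{13}$$
Step 1 gives $\Sigma\le38\frac e{e-1}\Lambda$, which proves (6).

*Step 4: delay caused by actual contamination.* Call a block *heavy* if its contaminated fraction exceeds $\gamma w$. After a block of arm $i\neq a^\star$ that has $k\ge k_i$ and is not heavy, (10) and (2) give
$$I_i\le\mu_i+(2+3\gamma)\sqrt{1-3\gamma}\;U(\theta_i)\le\mu^\star.$$
So whenever a block with $k>k_i$ is run, the previous block of the same arm was heavy. If $N$ is the number of heavy blocks, then $\Sigma\le Z+38\kappa N$.

A heavy block ending at time $t$ contains more than $\gamma wn\ge\gamma wxt\ge\gamma\varepsilon t$ replacements. By (1), at most $2/\gamma$ heavy blocks end in any interval $[s,2s)$. All blocks end in $[\ell,\tau]$, since $m\ge\ell$. With $y=\tau/\ell\ge1$, it follows that $N\le(2/\gamma)(1+\log_2y)$. Assumption (ii) then gives
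$$(1+\gamma)\,38\kappa N\le\gamma(1+\log y).$$
Substituting into (13) and using $\ell'\le C_\gamma H^\gamma\ell$, we get $y\le C_\gamma(He^Z)^{1+\gamma}y^\gamma$. Since $y$ is finite, (12) follows. ∎

**Theorem 4.3.** The random starting levels satisfy the hypothesis of Lemma D.1, which gives (6).

We have $w_{i,k_i}=(1-3\gamma)\theta_ie^{-V_i}$, where $V_i$ is the fractional part of
$$\xi_i-\log\frac{1-\gamma}{(1-3\gamma)\theta_i}.$$
This uses that the logarithm is positive. The variables $V_i$ are uniform on $[0,1)$. Summing a geometric series gives
$$Z_i\le\frac e{e-1}\cdot\frac{\varepsilon\,e^{V_i}}{(1-\gamma)(1-3\gamma)\theta_i}.$$
Since $\mathbb Ee^{V_i}=e-1$, it follows that
$$\mathbb EZ\le\frac{e\Lambda}{(1-\gamma)(1-3\gamma)},\qquad bZ_i\le7\kappa\le\gamma.$$
The $Z_i$ are independent, and $e^z\le1+(1+\gamma)z$ on $[0,\gamma]$. Thus
$$\mathbb Ee^{bZ}\le\exp\Big\{\frac{(1+\gamma)^2}{(1-\gamma)^2(1-3\gamma)}\,e\Lambda\Big\}\le\exp\{(1+12\gamma)e\Lambda\},$$
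where the last step uses $\gamma\le1/20$. Taking expectations in (12) proves (7). ∎

**Theorem 4.4.** Suppose that the hypotheses of Lemma D.1 hold and that
$$(1-5\gamma)\theta_i\le w_{i,0}\le(1-3\gamma)\theta_i\qquad(i\ne a^\star).\tag{14}$$
Then every $k_i$ is zero, and
$$bZ\le\frac{1+\gamma}{(1-\gamma)^2(1-5\gamma)}\Lambda\le(1+12\gamma)\Lambda.$$
So (12) implies (8) on $\mathcal E$. This proves (b).

For (a), the pilot uses at most $\log(1/\delta)+2^K\le2\ell$ pulls once $\delta$ is small. Each pilot block makes up more than half of the history at its end, so its contaminated fraction is at most $2\varepsilon$. Apply Lemma 4.1 with $w=4\varepsilon$ and $L=\sqrt{n_1}$. With probability tending to one, uniformly over adversaries, every arm satisfies
$$|\hat\mu_i-\mu_i|\le2U(4\varepsilon)\le2\sqrt\kappa\,\Delta_{\min}\le\gamma\Delta_{\min}/100.$$
On this event, $a^\star$ is the unique empirical leader and starts at level $1-\gamma$. For the other arms, $|\hat\Delta_i/\Delta_i-1|\le\gamma/50$. By (2),
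$$(1-\gamma/50)^2\le\frac{U^{-1}(\hat\Delta_i/2)}{\theta_i}\le(1+\gamma/50)^2.$$
This implies (14) and the hypotheses of Lemma D.1. ∎

## E Proof of Theorem 4.5

The proof extracts a bidding strategy from an arbitrary procedure. Its last step is a version of the lower bound for online bidding [12], proved here in the form needed.

*Step 1: the instances.* Since $\rho<e$, we can choose $\eta\in(0,1)$ small, then $J$ large, and then $\delta_0>0$ small, so that with $g=1+\eta$,
$$(1-2J\delta_0)\,\frac{1-\eta}g\,eJ\log g>\frac\rho{1-\eta}(J\eta+1).\tag{15}$$
For $r=0,\dots,J$, put
$$y_r=(1-\eta)\kappa_0\,g^{r-J},\qquad p_r=\varepsilon/y_r,$$
and let $h=\sqrt{2(1-\eta)\log(1/p_0)}$. Let $P$ have mass $p_0$ at $-h$ and its remaining mass at $0$. For $r\ge1$, obtain $Q_r$ from $P$ by moving mass $p_r$ from $-h$ to $h$.

These laws are 1-sub-Gaussian for small $\varepsilon$. Let $X$ have any one of them. For $|z|\le1$,
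$$\log\mathbb Ee^{z(X-\mathbb EX)}\le\mathbb E[e^{zX}-1-zX]\le\tfrac12z^2p_0h^2e^h,$$
and $p_0h^2e^h\to0$ as $\varepsilon\to0$. For $|z|\ge1$ and $p_0h\le1$,
$$e^{-z^2/2}\,\mathbb Ee^{z(X-\mathbb EX)}\le e^{-z^2/2+|z|p_0h}\big(1+p_0e^{|z|h}\big)\le e^{-1/2+p_0h}+p_0e^{h^2(1+p_0)^2/2}.$$
The last expression tends to $e^{-1/2}<1$.

The gap in $\nu_{j,r}$ is $2hp_r$. As $\varepsilon\to0$, we have $U((1-\eta)p_r)/(hp_r)\to\sqrt{1-\eta}<1$, so eventually $\theta_{\min}\ge(1-\eta)p_r$. Hence $\kappa\le\kappa_0$, which proves (a), and
$$\exp(\rho\Lambda(\nu_{j,r}))\le T_r:=\exp\Big(\frac{\rho Ky_r}{1-\eta}\Big)\qquad(1\le r\le J).$$
Fix such an $\varepsilon$. From now on, $o(1)$ refers to $K\to\infty$ and is uniform over procedures.

*Step 2: most arms must reach each share in time.* On $\nu_{j,r}$, let the adversary replace every reward $h$ by $-h$, stopping permanently at the first time that this would violate (1). Suppose, for a contradiction, that some procedure returns $j$ by time $T_r$ with probability at least $1-\delta_0$ on every $\nu_{j,r}$.

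Consider a reference run of this procedure in which all arms have law $P$ and there is no contamination. If it stops, continue pulling arms arbitrarily. For each pair $(j,r)$, independently mark each reward $-h$ of arm $j$ with probability $p_r/p_0$. The marks along the reward sequence of arm $j$ are i.i.d. $\mathrm{Bern}(p_r)$. Let $F_{j,r}$ be the event that, at some time $t\le T_r$, the number of these marks observed so far exceeds $\varepsilon t$.

Interpret a marked reward as a clean value $h$ that has been replaced by $-h$. Outside $F_{j,r}$, the reference run then coincides up to time $T_r$ with the contaminated run on $\nu_{j,r}$. Therefore, in the reference run,
$$\mathbb P(F_{j,r})+\mathbb P(\tau<\infty,\hat a=j)\ge1-\delta_0 .$$
Now let $j$ be uniform on the arms and independent of the run and the marks. Averaging gives $\mathbb P(F_{j,r})\ge1-\delta_0-1/K$.

By the strong law of large numbers, there is $n_0$, independent of $K$, with the following property. For each $r$, with probability at least $1-\delta_0$, the first $n$ rewards of arm $j$ carry at most $gp_rn$ marks for all $n\ge n_0$.

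If $F_{j,r}$ is witnessed at a time $t$ with $N_j(t)<n_0$, then $t<n_0/\varepsilon$ and arm $j$ has already been pulled. This has probability at most $n_0/(\varepsilon K)$. Otherwise, on the event supplied by the strong law, $gp_rN_j(t)>\varepsilon t$, that is, $N_j(t)>y_{r-1}t$. A union bound over $r$ shows that the event
$$G=\{\text{for each }1\le r\le J\text{ there is }1\le t\le T_r\text{ with }N_j(t)\ge y_{r-1}t\}$$
has probability at least $1-2J\delta_0-o(1)$.

*Step 3: shares are bids in logarithmic time.* Put $T_0=0$ and $\zeta=\eta y_0$. For $1\le k,r\le J$, define
$$b_k=\sum_{\zeta T_{k-1}<t\le T_k}\frac{\mathbf 1\{A_t=j\}}t,\qquad S_r=\sum_{k\le r}b_k .$$
If $t\in(T_{k-1},T_k]$ and $N_j(t)\ge y_{r-1}t$, then
$$b_k\ge\frac{N_j(t)-\zeta T_{k-1}}t\ge y_{r-1}-\zeta\ge\frac{1-\eta}g\,y_r.$$
Writing $b_k'=gb_k/(1-\eta)$, we conclude that on $G$,
$$\max_{k\le r}b'_k\ge y_r\qquad(1\le r\le J).\tag{16}$$

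On the other hand, $\mathbb P(A_t=j)=1/K$ for every $t$. The harmonic sum over the first window is at most $1+\log T_1$. For $k\ge2$, the sum over the $k$th window is at most $1+\log(T_k/(\zeta T_{k-1}))$. Hence
$$\mathbb ES_r\le\frac{\log T_r+J(1+\log(1/\zeta))}K=\frac{\rho\,y_r}{1-\eta}+o(1).\tag{17}$$

*Step 4: the constant $e$.* Let $W=\sum_{k=1}^Jb_k/y_{k-1}$. Summation by parts and (17) give
$$\mathbb EW=\eta\sum_{r=1}^J\frac{\mathbb ES_r}{y_r}+\frac{\mathbb ES_J}{y_J}\le\frac\rho{1-\eta}(J\eta+1)+o(1).$$

On $G$, (16) shows that each interval $[y_{r-1},y_r]$ is contained in one of the intervals $[y_{k-1},b'_k]$. The latter intervals therefore cover $[y_0,y_J]$, and comparing logarithmic lengths yields
$$\sum_{k=1}^J\log_+\frac{b_k'}{y_{k-1}}\ge J\log g .$$
Since $z\ge e\log_+z$ for all $z\ge0$, we have $W\ge\frac{1-\eta}g\,eJ\log g$ on $G$. As $W\ge0$ always,
$$\mathbb EW\ge(1-2J\delta_0-o(1))\,\frac{1-\eta}g\,eJ\log g .$$
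For large $K$, the two bounds on $\mathbb EW$ contradict (15). This proves (b). ∎
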